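# Best Arm Identification with Biased Contexts, Without Learning the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose contexts come from a source distribution $P_S$ while the arms are ranked under a target distribution $P_T$. The target is known only through $d$ moments and a $d$-parameter model for $dP_T/dP_S$. The existing guarantee for this problem multiplies the classical sample complexity by $d$. We show that for analytic weight models, such as raking, the cost of the bias is additive and, at fixed gaps, sublinear in $d$. The best arm can therefore be found before the weights can be estimated at all. With $K$ arms of gap $\Delta$ and $h=K\Delta^{-2}\log(1/\delta)$, our algorithm uses $h^{1/(k+1)}\max(h,d)^{k/(k+1)}$ samples up to logarithmic factors, where $k$ is of order $\log(1/\Delta)$. We prove a lower bound of the same form for every gap profile and every adaptive policy. For Gaussian contexts with condition number $\kappa$, the two bounds determine $k\sim\log(1/\Delta)/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. We also settle the cumulative regret problem in this model: selection bias adds $d\exp(-\Theta(\sqrt{\log(d/K)}))$ to the minimax regret, and we find the constant in the exponent.

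## Introduction

In a bandit with post-action context, the learner chooses an arm $a$, then observes a context $X\sim P_S$ and a noisy value of the reward $R(a,X)$. When the sampled population is not the population of interest, the arm to be found solves

$$\max_{a\in\mathcal A}\ \mathbb E_{X\sim P_T}[R(a,X)] \tag{1}$$

for a distribution $P_T$ that is never sampled. This problem was introduced in (Cheshire and Clémençon 2026). There, $dP_T/dP_S$ belongs to a family indexed by a $d$-dimensional parameter, and some moments of $P_T$ are known. Their algorithm, TACTIC, eliminates arms and parameters side by side. Its sample complexity bound contains the factor $\log H_\nu^{d/2\beta}$, where $H_\nu$ is their complexity term and $\beta$ a Hölder exponent, so every arm pays a factor $d$. They leave cumulative regret open and suggest that it may be linear.

The question behind that work is how much of the bias must be learned in order to act correctly. It matters most when many population statistics are available, so that $d$ is large. Estimating the parameter takes order $d$ samples, and one might expect this cost to be unavoidable. We show that it can be avoided, and we determine what replaces it.

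1. We give an algorithm whose cost is a weighted geometric mean of $d$ and the classical complexity. It is given neither the gaps nor a parametric model for $P_S$. Once the classical complexity exceeds $d$, the bias costs only logarithmic factors.
2. We prove that this geometric mean is necessary, jointly in the number of arms, the dimension and the confidence level.
3. We obtain upper and lower bounds on cumulative regret that match in the same sense.

### Related Works

Post-action contexts without selection bias are studied in (Shahverdikondori et al. 2025; Abouei et al. 2026). Debiasing with known moments goes back to survey calibration (Deville and Särndal 1992), and is analyzed for batch learning in (Bertail et al. 2021).

Higher-order corrections to plug-in estimators have a long history (Robins et al. 2008). Recent root-$n$ guarantees require, up to logarithms, $n\gg d^{3/2}$ for Z-estimators (Lin et al. 2024) and $n\gg d$ for linear regression functionals (Chang and Kuchibhotla 2026). The regime $n\asymp d$ is treated in (Chen, Liu, and Mukherjee 2024), mainly with known covariance.

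The closest work in the regime $n\ll d$ is (Kong and Valiant 2018). They estimate the noise level of a linear regression to accuracy $\varepsilon$ from $d^{1-\Theta(1/\log(1/\varepsilon))}$ samples, with a matching lower bound at fixed $\varepsilon$. We take from them the idea of estimating a polynomial approximation without bias. Their method is extended to the optimal value of a linear contextual bandit in (Kong, Valiant, and Brunskill 2020), where contexts are also pooled across arms. The dependence on $K$ is matched there for known covariance. Here the rewards are arbitrary, the weights solve an unknown nonlinear equation, and the lower bound handles many arms with unknown covariance.

We borrow three further ideas. Truncating a Taylor series after a conformal map is the interpolation method of (Barvinok 2016). Our hard instances contain a hidden copy of the tridiagonal quadratic used in oracle lower bounds (Nesterov 2004). We analyze them by information percolation (Polyanskiy and Wu 2020; Abbe and Boix-Adserà 2020).

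The next two sections present the model, the complexity measure and the algorithm. We then state the results and illustrate them. All proofs are in the Appendix.

## Background and Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $|f|_q$ for the norm of $L^q(P_S)$, and $\langle f,f'\rangle=\mathbb E_{P_S}[ff']$. For a random scalar or vector, $\|W\|_q=(\mathbb E\|W\|^q)^{1/q}$.

**Bandit model.** The arm set is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. Each pull of arm $a$ returns an independent copy of a pair $(X,Y)$, where $X\sim P_S$ and

$$\mathbb E[Y\mid X]=R(a,X)\in[0,1],\qquad \operatorname{Var}(Y\mid X)\le1 .$$

This covers Bernoulli rewards and additive 1-sub-Gaussian noise.

**Biased contexts.** Let $\mu_a=\mathbb E_{P_T}[R(a,X)]$. The best arm $a^*$ is assumed unique. The gaps $\Delta_a=\mu_{a^*}-\mu_a$ are sorted as $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$.

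**Auxiliary information.** Fix $G\ge1$. Let $U\subset\mathbb C^d$ be the open $1/G$-neighborhood of the real unit ball.

**Assumption 1.** *A known function $g:U\times\mathcal X\to\mathbb C$ is holomorphic in $\alpha$, real for real $\alpha$, and satisfies $|g(\alpha,\cdot)|_4\le G$ on $U$. Moreover $dP_T/dP_S=g(\alpha^*,\cdot)/Z$ for an unknown real $\alpha^*$ with $\|\alpha^*\|\le1$ and an unknown $Z\ge1/G$.*

**Assumption 2.** *A known function $m:\mathcal X\to\mathbb R^d$ has known target mean, which we subtract so that $\mathbb E_{P_T}[m]=0$. Let $\Psi(\alpha)=\mathbb E_{P_S}[g(\alpha,X)m(X)]$. For all real unit vectors $u$ and all real $\alpha\in U$,*

$$|u^\top m|_4\le G,\qquad u^\top D\Psi(\alpha)u\ge1/G .$$

**Remark 1.** (RAKING) *Let $g=\exp(\alpha^\top m)$. Suppose that under $P_S$ the variables $u^\top m$ are uniformly sub-Gaussian, with second moments bounded below. Then both assumptions hold with $G$ independent of $d$. Indeed, Jensen's inequality bounds $Z$ from below, and Cauchy–Schwarz gives*

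$$u^\top D\Psi(\alpha)u\ge \big(\mathbb E(u^\top m)^2\big)^2\big/\,\mathbb E\big[e^{-\alpha^\top m}(u^\top m)^2\big].$$

*Any other fixed bound on $\|\alpha^*\|$ is handled by rescaling $\alpha$.*

**Classes of problems.** For given $g$ and $m$, let $\mathcal B(G)$ be the class of problems satisfying Assumptions 1 and 2.

We also use the multivariate form of the Gaussian example of (Cheshire and Clémençon 2026). For $\kappa>1$ and $0<r\le1$, the class $\mathcal G(\kappa,r)$ consists of the problems with

$$P_S=\mathcal N(\theta,\Sigma),\qquad P_T=\mathcal N(0,\Sigma),\qquad \|\theta\|\le r,\qquad I\preceq\Sigma\preceq\kappa I,$$

where $\theta$, $\Sigma$ and the rewards are unknown. This is raking with $m(x)=x$ and $\alpha^*=-\Sigma^{-1}\theta$, so $\mathcal G(\kappa,r)\subset\mathcal B(G)$ for some $G=G(\kappa)$. Put

$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\frac{\kappa-1}{4}=\frac{\rho_\kappa}{(1-\rho_\kappa)^2}.$$

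**Policies.** A policy samples adaptively, stops at a time $\tau$ and outputs an arm. It is PAC($\delta$) on a class if it stops and outputs $a^*$ with probability at least $1-\delta$ on every problem of the class. We take $\delta\le1/10$. Every observed context counts as a pull.

The constants $c,C$ depend only on the class parameters and on the number $\rho$ below. They never depend on $K$, $d$, $\delta$ or the gaps.

## Problem Complexity and Algorithm

### Capturing the cost of the bias

For $\rho\in(0,1)$ and $b>0$, define

$$k_{\rho,b}(\Delta)=\max\Big\{0,\Big\lfloor\frac{\log(b/\Delta)}{\log(1/\rho)}\Big\rfloor\Big\},\qquad N(h,k)=h^{\frac1{k+1}}(h\vee d)^{\frac k{k+1}} .$$

The integer $k=k_{\rho,b}(\Delta)$ is the order of bias correction needed to resolve a gap $\Delta$. It satisfies $b\rho^{k+1}<\Delta$, and also $\Delta\le b\rho^k$ when $\Delta\le b$. Our complexity measure is

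$$\mathcal H_{\rho,b}(L)=\max_{2\le j\le K}N\Big(\frac{jL}{\Delta_{(j)}^2},\,k_{\rho,b}(\Delta_{(j)})\Big). \tag{2}$$

A correction of order $k$ built from $N$ contexts multiplies the variance of each reward by about $(1\vee d/N)^k$. A task of classical cost $h$ therefore costs the solution of

$$N=h\,(1\vee d/N)^k, \tag{3}$$

which is $N(h,k)$. This function is nondecreasing in both arguments, and $N(xh,k)\le xN(h,k)$ for $x\ge1$.

### Weights without an estimate of the parameter

From a block of $n$ contexts we form the unbiased estimate

$$\widehat\Psi(\alpha)=\frac1n\sum_{i=1}^n g(\alpha,x_i)m(x_i).$$

On $\mathcal G(\kappa,r)$ we use instead the equation $\Psi(\alpha)=\theta+\Sigma\alpha$, which has the same root. A block then has $2n$ contexts, and

$$\widehat\Psi(\alpha)=\frac1n\sum_{i=1}^n\Big[x_i+\tfrac12(x_i-x_i')(x_i-x_i')^\top\alpha\Big].$$

Consider the homotopy

$$F_t(\alpha)=(1-t)\alpha+t\Psi(\alpha).$$

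Its root moves from $0$ to $\alpha^*$ as $t$ goes from $0$ to $1$. The Taylor coefficients of the root at $t=0$ are polynomials in the derivatives of $\Psi$ at $0$. They can therefore be estimated without bias, however small $n$ is.

The Taylor series need not converge at $t=1$, so we substitute $t=\phi(z)$. Lemma 1 in the Appendix supplies the map $\phi$, a number $\rho<1$ with $\phi(0)=0$ and $\phi(\rho)=1$, and a constant $G_0\ge1$. None of them depends on the problem within its class. For a power series $f(z)=\sum f_iz^i$, write $\Lambda[f]=\sum_{i\le k}f_i\rho^i$.

Take $k$ independent blocks. For $u\in\mathbb C^k$ near $0$, let $\hat\alpha(u)$ be the solution near $0$ of

$$\alpha=\sum_{i=1}^k u_i\big(\alpha-\widehat\Psi_i(\alpha)\big). \tag{4}$$

Write $\partial_S=\prod_{i\in S}\partial/\partial u_i$ and $(k)_s=k!/(k-s)!$. The *weight function of order $k$* is

$$\hat g(x)=\sum_{S\subseteq\{1,\dots,k\}}\frac{\Lambda[\phi^{|S|}]}{(k)_{|S|}}\,W_S(x),\qquad W_S(x)=\partial_S\,g(\hat\alpha(u),x)\big|_{u=0}. \tag{5}$$

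It is real, but it may be negative and far from $g(\alpha^*,\cdot)$ in $L^2$. Its integral against any fixed reward function is nevertheless accurate.

### The HOMER algorithm

HOMER (HOMotopy Elimination with Reweighting) inserts these weights into successive elimination (Even-Dar, Mannor, and Mansour 2006). Set $b=16G_0^2/(1-\rho)$, and let $C_0$ be a sufficiently large constant.

**Algorithm 1: ROUND$(A,\varepsilon,L)$**

1. Set $q=2$ on $\mathcal B(G)$ and $q=L$ on $\mathcal G(\kappa,r)$. Set $k=k_{\rho,b}(2\varepsilon)$ and $n=\lceil C_0N(q|A|\varepsilon^{-2},k)\rceil$.
2. Pulling any arms of $A$, build weight functions $\hat g_1,\dots,\hat g_L$ by (5). On $\mathcal B(G)$ they are independent. On $\mathcal G(\kappa,r)$ one function is used $L$ times.
3. For each $a\in A$ and $l\le L$, average $\hat g_l(X)Y$ over $\lceil n/(q|A|)\rceil$ fresh pulls of $a$. Let $\hat\mu_a$ be a median of the $L$ averages.
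4. Return $\{a\in A:\hat\mu_a\ge\max_{a'\in A}\hat\mu_{a'}-\varepsilon/(2G_0)\}$.

**Algorithm 2: HOMER**

For epochs $M=1,2,4,8,\dots$:

1. Set $A=\mathcal A$ and $L_M=\lceil\log(Kd/\delta)\rceil+6M$.
2. For $s=1,\dots,M$, replace $A$ by ROUND$(A,2^{-s},L_M)$. As soon as $|A|=1$, stop and output its element.

**Computational feasibility.** All the $W_S$ are obtained by iterating (4) $k$ times from $0$ in the algebra $\mathbb R[u]/(u_1^2,\dots,u_k^2)$, which has dimension $2^k$. Since $k=O(\log(1/\varepsilon))$, a round of raking takes time polynomial in $K$, $d$, $L$ and $1/\varepsilon$.

## Main Theoretical Results

Write $\ell=\log(2/\Delta_{(2)})$ and $\bar L=\log\big(Kd/(\delta\Delta_{(2)})\big)$. The first theorem needs no parametric model for the source distribution.

**Theorem 1.** *For every $G$ there are $\rho<1$ and $b$ such that HOMER is PAC($\delta$) on $\mathcal B(G)$ and, on every problem of this class,*

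$$\mathbb E[\tau]\le C\,\ell^2\,\bar L\ \mathcal H_{\rho,b}(1).$$

For Gaussian contexts, $\rho$ is explicit and the confidence term moves inside the geometric mean.

**Theorem 2.** *For every $\rho\in(\rho_\kappa,1)$ there is $b$ such that HOMER is PAC($\delta$) on $\mathcal G(\kappa,r)$ and, on every problem of this class,*

$$\mathbb E[\tau]\le C\,\ell^2\ \mathcal H_{\rho,b}(\bar L).$$

**Comparison with classical best arm identification.** Let $H=\sum_{a\ne a^*}\Delta_a^{-2}$. When $d\le K$, the quantity $\mathcal H_{\rho,b}(1)$ equals the complexity $\max_j j\Delta_{(j)}^{-2}$ of (Audibert, Bubeck, and Munos 2010). In general $\mathcal H_{\rho,b}(1)\le 2H\vee d$. Thus the product of $H$ and $d$ is replaced by at most their maximum. For fixed gaps and fixed $K$, the bound is $O(d^{1-\eta})$ for some $\eta>0$.

**Lower bound.** Put $\beta=\min(1,r/\sqrt\gamma)$ and $b_0=\beta/32$.

**Theorem 3.** *Let $0<\Delta_2\le\dots\le\Delta_K\le1/8$ be any gap profile, and let a policy be PAC($\delta$) on $\mathcal G(\kappa,r)$. There is a problem in this class in which arm $1$ is optimal, each arm $a\ge2$ has gap in $[0.8\Delta_a,1.2\Delta_a]$, and*

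$$\mathbb E[\tau]\ge\frac c\ell\ \mathcal H_{\rho_\kappa,b_0}\big(\log(1/\delta)\big).$$

*Here $\ell$ and $\mathcal H$ are computed from the given profile.*

By inclusion, the bound also holds for raking with $m(x)=x$ on $\mathcal B(G)$, once $G\ge G(\kappa)$.

**Cumulative regret.** Let $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$, with the gaps still measured under $P_T$, and put

$$\mathcal E_\rho=d\exp\Big(-2\sqrt{\log(1/\rho)\log(d/K)}\Big).$$

**Theorem 4.** *Let $T\ge d\ge K$. On either class, with $\rho$ as in Theorem 1 or Theorem 2 respectively, there is a policy with*

$$\mathrm{Reg}_T\le C\log^3T\,\Big(\min\Big\{\sqrt{KT},\sum_{a\ne a^*}\frac1{\Delta_a}\Big\}+\mathcal E_\rho\Big).$$

*Conversely, every policy satisfies*

$$\sup_{\mathcal G(\kappa,r)}\mathrm{Reg}_T\ge c\Big(\sqrt{KT}+\frac{\mathcal E_{\rho_\kappa}}{\sqrt{\log(ed/K)}}\Big).$$

## Illustrative Consequences

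Suppose all gaps are close to $\Delta$ and $h=K\Delta^{-2}\log(1/\delta)<d$. Up to logarithms, the bounds of Theorems 2 and 3 both have the form $d\,(h/d)^{\vartheta}$. Since $\rho$ may be arbitrarily close to $\rho_\kappa$, they determine the exponent to first order:

$$\vartheta=(1+o(1))\,\frac{\log(1/\rho_\kappa)}{\log(1/\Delta)}\qquad(\Delta\to0).$$

Each integer order also occurs exactly.

**Corollary 1.** *For every integer $k\ge1$ there are $\kappa$, $r$ and $\Delta$ with the following property. Suppose $\delta\le1/(Kd)$ and $K\log(1/\delta)\le d$. Among PAC($\delta$) policies on $\mathcal G(\kappa,r)$, the smallest worst-case value of $\mathbb E[\tau]$ over problems with all nonzero gaps in $[\Delta/2,2\Delta]$ is*

$$\Theta\Big(\big(K\log(1/\delta)\big)^{\frac1{k+1}}\,d^{\frac k{k+1}}\Big),$$

*with constants depending only on $k$.*

With $o(d)$ samples, the parameter itself is out of reach. Take $\Sigma=I$, rewards independent of the context, and $\theta$ uniform on $\{\pm r/\sqrt d\}^d$. After $n$ pulls, each sign is observed in Gaussian noise at signal-to-noise ratio at most $n/d$. By (10) below, its posterior mean has second moment at most $2n/d$. Every estimator therefore has $\mathbb E\|\hat\alpha-\alpha^*\|^2\ge r^2(1-2n/d)$, whereas $\hat\alpha=0$ has error $r^2$.

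## Conclusion and Perspectives

The balance between evaluating arms and correcting the bias is described by equation (3), and attaining it does not require estimating the weights.

The results have limits. Our assumptions allow unbounded weights, but they require analyticity and identifiability, so they do not contain the Hölder class of (Cheshire and Clémençon 2026). The lower bound is a worst case over problems with a given gap profile. At a fixed gap, outside the setting of Corollary 1, the upper and lower orders $k$ may differ, which leaves a polynomial factor in $d$. On $\mathcal B(G)$, the number $\rho$ may be very close to $1$, and we do not know whether the dependence on $\delta$ in Theorem 2 can be attained. We have not evaluated HOMER numerically.

## References

Abbe, E.; and Boix-Adserà, E. 2020. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30(3).

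Abouei, A. M.; Shahverdikondori, M.; Emamjomeh, E.; and Kiyavash, N. 2026. Best Arm Identification with Unknown Post-Action Context Distribution. arXiv:2611.33024.

Ahlswede, R.; and Gács, P. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6).

Audibert, J.-Y.; Bubeck, S.; and Munos, R. 2010. Best arm identification in multi-armed bandits. In *COLT*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Barvinok, A. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.

Bertail, P.; Clémençon, S.; Guyonvarch, Y.; and Noiry, N. 2021. Learning from Biased Data: A Semi-Parametric Approach. In *ICML*.

Chang, W.; and Kuchibhotla, A. K. 2026. Sharp Debiasing for Smooth Functional Estimation in Banach Spaces. arXiv:2604.01470.

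Chen, X.; Liu, L.; and Mukherjee, R. 2024. Method-of-Moments Inference for GLMs and Doubly Robust Functionals under Proportional Asymptotics. arXiv:2408.06103.

Cheshire, J.; and Clémençon, S. 2026. Best Arm Identification with Biased Contexts. arXiv:2612.18944.

Deville, J.-C.; and Särndal, C.-E. 1992. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87(418).

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.

Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.

Kong, W.; and Valiant, G. 2018. Estimating Learnability in the Sublinear Data Regime. arXiv:1805.01626.

Kong, W.; Valiant, G.; and Brunskill, E. 2020. Sublinear Optimal Policy Value Estimation in Contextual Bandits. arXiv:1912.06111.

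Lin, L.; Su, F.; Mou, W.; Ding, P.; and Wainwright, M. J. 2024. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Polyanskiy, Y.; and Wu, Y. 2020. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

Robins, J.; Li, L.; Tchetgen Tchetgen, E.; and van der Vaart, A. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Shahverdikondori, M.; et al. 2025. Pure Exploration Beyond Reward Feedback: The Role of Post-Action Context. arXiv:2502.03061.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

## Appendix

### A. The path of roots

Write $\xi=\widehat\Psi-\Psi$, $\sigma_1=\sqrt{q/n}$ and $\sigma_d=\sqrt{(d+q)/n}$. Here $q=2$ on $\mathcal B(G)$, and $q\in[2,n]$ is arbitrary on $\mathcal G(\kappa,r)$.

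**Lemma 1.** *The following holds on $\mathcal B(G)$ for some $\rho<1$, and on $\mathcal G(\kappa,r)$ for every $\rho\in(\rho_\kappa,1)$. There are a constant $G_0\ge1$ and a function $\phi$, holomorphic near the closed unit disc and with real coefficients, such that $\phi(0)=0$ and $\phi(\rho)=1$. Every problem has $Z\ge1/G_0$, and has a path $z\mapsto\alpha_z$, holomorphic near that disc, with*

$$F_{\phi(z)}(\alpha_z)=0,\qquad \alpha_0=0,\qquad \alpha_\rho=\alpha^*.$$

*For $|z|\le1$:*

*(a) $\|DF_{\phi(z)}(\alpha_z)^{-1}\|\le C$ and $|g(\alpha_z,\cdot)|_2\le G_0$.*

*(b) On the complex ball $\|\alpha-\alpha_z\|\le c$, the maps $g,\Psi,\xi$ are holomorphic, and for all unit $v\in\mathbb C^d$,*

$$|g(\alpha,\cdot)|_2+\|F_{\phi(z)}(\alpha)\|\le C,\qquad \|v^\top\xi(\alpha)\|_q\le C\sigma_1,\qquad \|\xi(\alpha)\|_q\le C\sigma_d .$$

*Proof for $\mathcal B(G)$.* Hölder's inequality gives $|g(\alpha,\cdot)\,v^\top m|_2\le2G^2$ on $U$. Hence $\Psi$ is bounded and holomorphic on $U$, and $\mathbb E|v^\top\xi(\alpha)|^2\le4G^4/n$. Summing over a basis bounds $\|\xi(\alpha)\|_2$.

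For $t\in[0,1]$, the map $F_t$ is $1/G$-strongly monotone on the convex set $U\cap\mathbb R^d$. So it has at most one root there, and $\|DF_t^{-1}\|\le G$. The roots for $t=0$ and $t=1$ are $0$ and $\alpha^*$. A root for $0<t<1$ satisfies

$$0\le t\,(\Psi(\alpha)-\Psi(\alpha^*))^\top(\alpha-\alpha^*)=-(1-t)\,\alpha^\top(\alpha-\alpha^*),$$

so $\|\alpha\|\le\|\alpha^*\|\le1$. The set of $t\in[0,1]$ having a root is therefore closed by compactness, and it is open by the implicit function theorem. This gives a real-analytic path $\alpha(t)$ on all of $[0,1]$.

Fix $t_0\in[0,1]$. By Cauchy's estimates, the first two derivatives of $\Psi$ have operator norm at most $C$ within distance $1/(2G)$ of $\alpha(t_0)$. Consider the map

$$\alpha\mapsto\alpha-DF_{t_0}(\alpha(t_0))^{-1}F_t(\alpha).$$

Choose first $c_1\le1/(4G)$ and then $c_2$ small enough, depending only on $G$. For complex $t$ with $|t-t_0|<c_2$, this map sends the closed ball of radius $c_1$ about $\alpha(t_0)$ into itself, and its derivative there has norm at most $1/2$. Its fixed point is holomorphic in $t$, and $\|DF_t^{-1}\|\le2G$ at that point.

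These local solutions agree with $\alpha(t)$ on $[0,1]$. By the identity theorem they extend it to the complex $c_2$-neighborhood of $[0,1]$. Let $\eta=c_2/3$ and

$$\phi(z)=-\eta\log\big(1-(1-e^{-1-1/\eta})z\big).$$

On the closed disc, $|\operatorname{Im}\phi|\le\eta\pi/2$ and $-\eta\le\operatorname{Re}\phi\le1+\eta$. So $\phi$ maps the disc into that neighborhood. Since $\phi(1)=1+\eta$, some $\rho\in(0,1)$ has $\phi(\rho)=1$. Take $\alpha_z=\alpha(\phi(z))$ and $G_0=G$.

*Proof for $\mathcal G(\kappa,r)$.* Put

$$y=\frac{z\rho_\kappa}{\rho},\qquad \phi(z)=\frac{y}{\gamma(1-y)^2},\qquad \alpha_z=-\phi(z)\big(I+\phi(z)(\Sigma-I)\big)^{-1}\theta .$$

The matrix being inverted is $DF_{\phi(z)}$. It is normal, with eigenvalues of the form $(1-s)+s\big(\frac{1+y}{1-y}\big)^2$ for $s\in[0,1]$. The square never lies in $(-\infty,0]$. By compactness, the eigenvalues are bounded away from $0$ in terms of $\rho_\kappa/\rho$ alone.

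Thus $\|\alpha_z\|\le C'r/\gamma$, where $C'$ depends only on $\rho_\kappa/\rho$. Also $Z\ge e^{-1/2}$ and $|g(\alpha,\cdot)|_2\le\exp(\|\alpha\|+\kappa\|\alpha\|^2)$. So we may take

$$G_0=2\exp\big(C'r/\gamma+\kappa(C'r/\gamma)^2\big). \tag{6}$$

It remains to bound $\xi(\alpha)=(\bar x-\theta)+(\widehat\Sigma-\Sigma)\alpha$. The first term is Gaussian and satisfies both bounds. For the second, let $e$ be a real unit vector. The vector $(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I)e$ has component $\chi_n^2/n-1$ along $e$. Its orthogonal part is distributed as $n^{-1}\sqrt{\chi^2_n}$ times an independent standard Gaussian vector of dimension $d-1$. For $q\le n$, standard Gaussian and chi-square moment bounds give both estimates. Complex $\alpha$ and $v$ are split into real and imaginary parts. ∎

### B. Accuracy of the weights

**Lemma 2.** *We have $\hat g=g_k+\tilde g$, where $g_k$ is deterministic and, for every fixed $f$ with $|f|_2\le1$,*

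$$|g_k-g(\alpha^*,\cdot)|_2\le\frac{G_0\rho^{k+1}}{1-\rho},$$

$$\big\||\hat g|_2\big\|_q\le C\sum_{j=0}^k(C\sigma_d)^j,\qquad \|\langle\tilde g,f\rangle\|_q\le C\sigma_1\sum_{j=0}^{k-1}(C\sigma_d)^j .$$

*The constants do not depend on $k$.*

*Proof.* **Step 1: expansion in the noise.** Consider the perturbed equation

$$F_t(\alpha)+\sum_{i=1}^ku_i\xi_i(\alpha)=0. \tag{7}$$

Let $\alpha(t,u)$ be its solution near $(t,u,\alpha)=(0,0,0)$, and put $v_J(t)=\partial_Jg(\alpha(t,u),\cdot)|_{u=0}$.

Equation (4) is (7) with $t=\sum_iu_i$. By the chain rule, $W_S=\sum_{J\subseteq S}v_J^{(|S|-|J|)}(0)$. A set $J$ of size $j$ has $\binom{k-j}{s-j}$ supersets of size $s$, and $\binom{k-j}{s-j}/(k)_s=1/((k)_j(s-j)!)$. Therefore

$$\sum_S\frac{t^{|S|}W_S}{(k)_{|S|}}=\sum_J\frac{t^{|J|}}{(k)_{|J|}}\sum_{i=0}^{k-|J|}\frac{t^iv_J^{(i)}(0)}{i!}=\sum_J\frac{t^{|J|}v_J(t)}{(k)_{|J|}}+O(t^{k+1}).$$

For $t=\phi(z)$, Lemma 1(a) lets us solve (7) near $(u,\alpha)=(0,\alpha_z)$. Let $\psi_J(z)$ and $V_J(z)$ be the derivatives $\partial_J$ at $u=0$ of this solution and of $g$ evaluated at it. They are holomorphic in $z$, and $V_J=v_J\circ\phi$ near $0$. Since $\Lambda$ ignores terms of order $z^{k+1}$,

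$$\hat g=\sum_J\frac{\Lambda[\phi^{|J|}V_J]}{(k)_{|J|}}. \tag{8}$$

Let $g_k=\Lambda[g(\alpha_z,\cdot)]$ be the term $J=\emptyset$. By Cauchy's formula, each Taylor coefficient of $z\mapsto g(\alpha_z,\cdot)$ has norm at most $G_0$. Summing the tail at $z=\rho$ gives the first claim.

**Step 2: bounds on the derivatives.** Fix $|z|\le1$, write $F=F_{\phi(z)}$, and evaluate all derivatives at $\alpha_z$. Apply Cauchy's formula in $l$ directions, with radius $c/l$ in each. By Minkowski's inequality, Lemma 1(b) and $l^l\le e^ll!$, there is a constant $C_*\ge\|DF^{-1}\|$ such that

$$\|D^lF[\mathbf e]\|,\quad |D^lg[\mathbf e]|_2,\quad \frac{\|D^l\xi[\mathbf e]\|_q}{\sigma_d},\quad \frac{\|v^\top D^l\xi[\mathbf e]\|_q}{\sigma_1}\quad\le\quad l!\,C_*^{l+1}.$$

This holds for all $l\ge0$ and all deterministic unit vectors $v$ and $\mathbf e=(e_1,\dots,e_l)$.

Write $\pi\vdash J$ for a partition of $J$, and $\psi_\pi=(\psi_B)_{B\in\pi}$. For $J\neq\emptyset$, differentiating (7) gives

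$$\psi_J=-DF^{-1}\Big(\sum_{\pi\vdash J,\ |\pi|\ge2}D^{|\pi|}F[\psi_\pi]+\sum_{i\in J}\ \sum_{\pi\vdash J\setminus\{i\}}D^{|\pi|}\xi_i[\psi_\pi]\Big).$$

By induction, $\psi_B$ depends only on the blocks in $B$. So in each term the factors $\psi_B$ and $\xi_i$ are independent. We claim that, for $j=|J|$,

$$\|\psi_J\|_q\le a_j\sigma_d^j,\qquad \sup_{\|v\|=1}\|v^\top\psi_J\|_q\le a_j\sigma_1\sigma_d^{j-1}, \tag{9}$$

where

$$a_j=C_*^2\Big(\sum_{\pi\vdash J,\ |\pi|\ge2}+\sum_{i\in J}\ \sum_{\pi\vdash J\setminus\{i\}}\Big)\ |\pi|!\,C_*^{|\pi|}\prod_{B\in\pi}a_{|B|}.$$

Both bounds follow by induction on $j$.

- For the first bound, condition on the $\psi_B$ in each term, then use independence to multiply their norms.
- For the second bound in a term containing $\xi_i$, condition on the $\psi_B$ and use the $\sigma_1$ bound for $\xi_i$.
- For the second bound in a term containing $F$, condition on all factors but one. The term is then a linear form in the remaining factor, to which the second induction hypothesis applies.

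The series $y(x)=\sum_{j\ge1}a_jx^j/j!$ is the unique formal solution without constant term of

$$y=C_*^2\,\frac{(C_*y)^2+x}{1-C_*y}.$$

It converges near $0$ by the implicit function theorem.

Now $V_J=\sum_{\pi\vdash J}D^{|\pi|}g[\psi_\pi]$. The same conditioning gives bounds like (9) for $|V_J|_2$ and $\langle V_J,f\rangle$, with exponential generating function $C_*/(1-C_*y)$. This series also converges near $0$, so

$$\big\||V_J|_2\big\|_q\le j!\,C^j\sigma_d^j,\qquad \|\langle V_J,f\rangle\|_q\le j!\,C^j\sigma_1\sigma_d^{j-1}.$$

**Step 3: summation.** The functional $\Lambda$ is an average over the unit circle against a kernel bounded by $1/(1-\rho)$. Apply Minkowski's inequality to (8). Since $|\phi|\le C$ and $\binom kj\,j!/(k)_j=1$, the two remaining claims follow. ∎

### C. Proofs of Theorems 1 and 2

**Lemma 3.** *Let $\varepsilon\le1/2$ and $L\ge2$. Then ROUND$(A,\varepsilon,L)$ uses at most $C(k+1)(L/q)N(q|A|\varepsilon^{-2},k)$ pulls. With probability at least $1-3Ke^{-L}$, it satisfies $|\hat\mu_a-Z\mu_a|\le\varepsilon/(4G_0)$ for all $a\in A$.*

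*Proof.* The count follows from $n\ge q|A|$. Put $h=q|A|\varepsilon^{-2}$, $N=N(h,k)$ and $\Gamma=(1\vee d/N)^k$. By (3), $\Gamma=N/h$.

We have $\sigma_d^2\le2(1\vee d/N)/C_0$. For large $C_0$, the sums in Lemma 2 are therefore at most $2\sqrt\Gamma$. With $C$ independent of $C_0$,

$$\big\||\hat g|_2\big\|_q\le C\sqrt\Gamma,\qquad \|\langle\tilde g,R(a,\cdot)\rangle\|_q\le C\sqrt{q\Gamma/n}\le C\varepsilon/\sqrt{C_0}.$$

Since $b\rho^{k+1}<2\varepsilon$, we also have $|\langle g_k,R(a,\cdot)\rangle-Z\mu_a|\le\varepsilon/(8G_0)$. Given $\hat g$, each average in step 3 has mean $\langle\hat g,R(a,\cdot)\rangle$ and variance at most

$$\frac{2|\hat g|_2^2\,q|A|}{n}\le\frac{2|\hat g|_2^2\,\varepsilon^2}{C_0\Gamma}.$$

On $\mathcal B(G)$, the $L$ averages for an arm are independent. For large $C_0$, Chebyshev's inequality shows that each misses $Z\mu_a$ by more than $\varepsilon/(4G_0)$ with probability at most $1/30$. The median then misses with probability at most $2^L30^{-L/2}\le e^{-L}$.

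On $\mathcal G(\kappa,r)$, apply Markov's inequality with $q=L$. Outside an event of probability $2e^{-L}$, both $|\hat g|_2$ and $|\langle\tilde g,R(a,\cdot)\rangle|$ are at most $e$ times their bounds above. The preceding argument then applies conditionally on $\hat g$.

A union bound over the arms finishes the proof. ∎

Call an epoch *good* if the accuracy statement of Lemma 3 holds in all its rounds. Epoch $M$ is bad with probability at most $3KMe^{-L_M}\le3Me^{-6M}\delta/d$. These probabilities sum to less than $\delta$.

A good epoch never removes $a^*$. Every arm surviving its round $s$ has $Z\Delta_a\le2^{-s}/G_0$, hence $\Delta_a\le2^{-s}$. This proves the PAC property, once we know that $\tau$ is finite.

Suppose round $s$ of a good epoch starts with $j\ge2$ arms, and put $\varepsilon=2^{-s}$. Then $\Delta_{(j)}\le2\varepsilon$. It follows that

$$j\varepsilon^{-2}\le4j\Delta_{(j)}^{-2},\qquad k\le k_{\rho,b}(\Delta_{(j)}),\qquad k+1\le C\ell .$$

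So the round costs at most $C\ell\,(L_M/q)\,\mathcal H_{\rho,b}(q)$.

Let $M_0$ be the first power of two with $2^{-M_0}<\Delta_{(2)}$. Any good epoch $M\ge M_0$ stops. The epochs $M\le M_0$ contain at most $C\ell$ rounds in total, and have $L_M\le C\bar L$. The good ones among them thus cost at most the bound stated in the theorem.

Every other epoch that is run is bad or directly follows a bad epoch. Epoch $M$ always costs at most $CM^2L_M(K4^M+d)$. The expected cost of these epochs is therefore at most

$$\sum_M\frac{3Me^{-6M}\delta}{d}\cdot CM^2L_{2M}(K16^M+d)\le CK\bar L .$$

This is absorbed in both bounds, because $\mathcal H_{\rho,b}(L)\ge KL$. ∎

### D. The hard problems

In this section and the next, $\rho=\rho_\kappa$. Fix a gap profile and integers $2\le j\le K$ and $1\le k\le d$ with $\Delta_j\le b_0\rho^k$. Set

$$p=\lfloor d/k\rfloor,\qquad \epsilon=\frac1{100k},\qquad \lambda^2=\frac{\gamma}{1+\epsilon}.$$

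We hide $j$ chains of latent variables in the contexts. Only the first chain carries the bias, and the others are decoys. The learner must decide which chain a reward depends on.

**Contexts.** Draw, once and for all, matrices $V_1,\dots,V_k\in\{\pm p^{-1/2}\}^{p\times j}$ with independent uniform entries. At each pull, draw independent $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,I_j)$ and put $\zeta_0=\beta e_1$. The context consists of the blocks

$$X_i=\lambda V_i(\zeta_i-\zeta_{i-1})+\mathcal N(0,I_p),\qquad i=1,\dots,k,$$

with independent noise, followed by $d-kp$ independent standard normal coordinates.

Let $\Omega$ be the event that $\|V_i^\top V_i-I\|\le\epsilon$ for all $i$. By the deviation bound for matrices with independent sub-Gaussian rows (Vershynin 2018, Theorem 4.6.1),

$$\mathbb P(\Omega^c)\le\delta\quad\text{whenever}\quad p\ge Ck^2\big(j+\log(2k/\delta)\big). \tag{$*$}$$

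On $\Omega$, the matrices $B_i=\lambda^2V_i^\top V_i$ satisfy $(1-2\epsilon)\gamma I\preceq B_i\preceq\gamma I$. The difference operator has norm at most $2$, so $I\preceq\Sigma\preceq(1+4\gamma)I=\kappa I$. Also $\|\theta\|=\lambda\beta\le r$. The context distribution is therefore allowed in $\mathcal G(\kappa,r)$.

**Lemma 4.** *There is $w\in[\beta\rho^k,1]$, not depending on $V$, with the following property. On $\Omega$, after reweighting the joint law by $dP_T/dP_S(X)$, we have $\zeta_k\sim\mathcal N(u_k,I_j)$ with $\|u_k-we_1\|\le w/20$.*

*Proof.* The reweighting is an exponential tilt of a Gaussian vector. It preserves the covariance and the conditional law given $X$, and it centers $X$. The new mean of $(\zeta_1,\dots,\zeta_k)$ is thus its conditional mean given $X=0$. This is the minimizer of

$$\sum_{i=1}^k\Big(\|u_i\|^2+(u_i-u_{i-1})^\top B_i(u_i-u_{i-1})\Big),\qquad u_0=\beta e_1 .$$

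Minimizing backwards gives $u_i=Q_iu_{i-1}$, where

$$P_k=I,\qquad Q_i=(P_i+B_i)^{-1}B_i,\qquad P_{i-1}=I+(P_i^{-1}+B_i^{-1})^{-1}.$$

Let $\pi_i$ and $\varrho_i=\gamma/(\gamma+\pi_i)$ be the scalar values of $P_i$ and $Q_i$ when every $B_i$ equals $\gamma I$. The scalar recursion is an increasing map with fixed point $1/(1-\rho)\ge\pi_k$. Hence $\pi_i\le1/(1-\rho)$ and $\rho\le\varrho_i\le1$.

Inversion reverses the matrix order, so by induction $(1-2\epsilon)\pi_iI\preceq P_i\preceq\pi_iI$. Now

$$Q_i-\varrho_iI=(P_i+B_i)^{-1}\big[(1-\varrho_i)B_i-\varrho_iP_i\big].$$

Since $(1-\varrho_i)\gamma=\varrho_i\pi_i$, the bracket has norm at most $2\epsilon\varrho_i\pi_i$. Therefore $\|Q_i-\varrho_iI\|\le4\epsilon\varrho_i$. With $w=\beta\prod_i\varrho_i$, we obtain $\|u_k-we_1\|\le w\big((1+4\epsilon)^k-1\big)\le w/20$. ∎

**Rewards.** All rewards are Bernoulli. In problem $\nu_1$, arm $1$ has parameter $1/2$ and each arm $a>j$ has parameter $1/2-\Delta_a$. For $2\le a\le j$, the parameter given the latent variables is

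$$\frac12-\Delta_a+\frac{4\Delta_a}{w}\operatorname{sign}\zeta_k(a)\ \in\Big[\frac14,\frac34\Big],$$

and $R(a,x)$ is its conditional expectation given $X=x$. For $2\le a\le j$, problem $\nu_a$ differs from $\nu_1$ only in that arm $a$ uses $\zeta_k(1)$ in place of $\zeta_k(a)$.

The increasing function $x\mapsto\mathbb E\operatorname{sign}(x+\mathcal N(0,1))$ has absolute value at most $0.8|x|$, and is at least $0.68x$ on $[0,1]$. By Lemma 4, on $\Omega$:

- In $\nu_1$, arm $1$ is optimal and each arm $a\geq2$ has gap in $[0.84\Delta_a,1.16\Delta_a]$.
- In $\nu_a$, arm $a$ beats every other arm by at least $\Delta_a$.

Let $\mathbb P_1$ and $\mathbb P_a$ be the laws of the whole experiment, including the draw of $V$. Write $\mathrm{kl}$ for the binary relative entropy.

**Lemma 5.** *Fix a policy, an arm $2\le a\le j$ and numbers $0\le n\le T$. Let $E$ be an event determined by the history at a stopping time. Suppose that on $E$ this history has at most $T$ pulls, of which at most $n$ are of arm $a$. Then*

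$$\mathrm{kl}\big(\mathbb P_1(E),\mathbb P_a(E)\big)\le n\,\big(192\kappa^2T/p\big)^k .$$

*Proof.* **Removing adaptivity.** We may take $n$ and $T$ to be integers. Draw $n+T\le2T$ samples $(X^t,\zeta^t)$ in advance. Use the first $n$ for the pulls of $a$, and the rest for all other pulls.

Reveal all the contexts and the $n$ rewards of arm $a$. Reveal also every column of the $V_i$, and every coordinate of the $\zeta_i^t$, whose index is outside $\{1,a\}$. The rewards of the other arms can be simulated from these data, in the same way under both hypotheses. So $E$ is a randomized function of the data, and it suffices to bound their relative entropy.

Subtract the revealed chains from the contexts. The rows $v_{i,l}$ of $V_i$ and the vectors $\zeta_i^t$ can now be regarded as two-dimensional.

**Reduction to signs on a graph.** Form a graph whose vertices are the $v_{i,l}$ and the $\zeta_i^t$. Join $v_{i,l}$ to every $\zeta_i^t$ and every $\zeta_{i-1}^t$. Call the vertices $\zeta_0^t=(\beta,0)$ *roots*.

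On each edge $(v,\zeta)$, reveal $\lambda v^\top\zeta+\mathcal N(0,1/2)$, with independent noise. Each coordinate of a context block is the difference of two such observations, so this only adds information.

The law of each non-root vertex is invariant under swapping its two coordinates. We may therefore generate it by drawing a representative from that law, and swapping according to an independent uniform sign. Reveal all the representatives, and give the roots the sign $+1$. An edge observation now depends only on the product $\sigma_e$ of the signs at its ends. A reward of arm $a$ depends only on the sign at $\zeta_k^t$, and changing the hypothesis reverses the role of that sign.

Write $\chi=|\zeta(1)-\zeta(a)|$, which is known from the representative. The two possible means on an edge at $\zeta$ differ by at most $2\lambda\chi/\sqrt p$. After centering and scaling, the observation is $O_e=s\sigma_e+\mathcal N(0,1)$ with $s^2\le2\lambda^2\chi^2/p$.

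The variable $|O_e|$ is independent of $\sigma_e$. Given $|O_e|$, the sign of $O_e$ is the output of a binary symmetric channel with correlation $\tanh(s|O_e|)$. Such a channel contracts relative entropy by its squared correlation (Ahlswede and Gács 1976). The edge therefore contracts relative entropy by the factor

$$\eta_e=\mathbb E\tanh^2(sO_e)\le\min\{1,\,s^2(1+s^2)\}\le2s^2, \tag{10}$$

which is at most $\kappa\chi^2/p$.

**Comparison with erasures.** This step is the channel comparison of (Polyanskiy and Wu 2020). Replace $O_e$ by an observation that shows $\sigma_e$ with probability $\eta_e$, in which case the edge is *open*, and otherwise shows nothing. Let $\mathcal R$ denote all the other observations. By the chain rule, the divergences between the two hypotheses satisfy

$$\mathrm{KL}(\mathcal R,O_e)\le\mathrm{KL}(\mathcal R)+\eta_e\,\mathrm{KL}(\sigma_e\mid\mathcal R).$$

The right side is exactly the divergence after the replacement. We may thus replace all the edges, one at a time.

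Condition on the representatives and the open edges, whose law is the same under both hypotheses. Observations in different open components are independent.

- In a component without a root, flipping all the signs preserves their law and every edge product, and it exchanges the two hypotheses. Such a component contributes zero.
- In a component with a root, reveal all the signs. Each reward then contributes at most $\mathrm{kl}(1/4,3/4)<1$.

The total divergence is therefore at most $n\,\mathbb P(\zeta_k^1\text{ is connected to a root})$.

**Counting paths.** Consider a self-avoiding path from $\zeta_k^1$, stopped at its first root. It passes through $i\ge k$ row vertices, and there are at most $(2p\cdot4T)^i$ such paths.

The variables $\chi$ are independent, with $\mathbb E\chi^2=2$ and $\mathbb E\chi^4=12$ away from the roots, and $\chi\le1$ at the roots. So a given path is open with probability at most $(12\kappa^2/p^2)^i$. With $x=96\kappa^2T/p$, the connection probability is at most

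$$\min\Big\{1,\sum_{i\ge k}x^i\Big\}\le(2x)^k .$$

This is the stated bound. ∎

### E. Proof of Theorem 3

Let $L=\log(1/\delta)$ and let $j$ attain the maximum in (2). Put $h=jL\Delta_j^{-2}$ and $k=k_{\rho,b_0}(\Delta_j)$, and let $C_1$ be a large constant.

Suppose first that $k=0$ or $d\le C_1h$. Then $N(h,k)\le C_1h$. Take Bernoulli rewards independent of the context, with means $1/2$ and $1/2-\Delta_a$. The classical bound (Kaufmann, Cappé, and Garivier 2016, Theorem 4) gives

$$\mathbb E[\tau]\ge\log\frac1{2.4\delta}\ \sum_{a\ge2}\frac1{\mathrm{kl}(1/2-\Delta_a,1/2)}\ge ch .$$

Otherwise $k\ge1$ and $d>C_1jL\rho^{-2k}$. For large $C_1$, condition $(*)$ holds. Let $N_0$ be the largest value of $\mathbb E[\tau]$ on $\nu_1$ over $V\in\Omega$. We may assume it is finite.

Write $\tau_a$ for the number of pulls of arm $a$. Some $a\in\{2,\dots,j\}$ has $\mathbb E_1[\tau_a\mathbf 1_\Omega]\le2N_0/j$. Let $E$ be the event that the policy outputs arm $1$ with $\tau\le10N_0$ and $\tau_a\le20N_0/j$. By Markov's inequality and the PAC property,

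$$\mathbb P_1(E)\ge1-2\delta-\tfrac15\ge\tfrac12,\qquad \mathbb P_a(E)\le2\delta .$$

Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, Lemma 5 yields

$$\frac L{21}\le\frac12\log\frac1{8\delta}\le\frac{20N_0}j\Big(\frac{1920\kappa^2N_0}p\Big)^k .$$

Hence $N_0\ge c\,(jL)^{1/(k+1)}p^{k/(k+1)}$. Finally, $p\ge d/(2k)$, $\Delta_j^{-2/(k+1)}\le(b_0\rho)^{-2}$ and $k\le C\ell$. Together these give $N_0\ge cN(h,k)/\ell$. ∎

### F. Proof of Theorem 4

**Upper bound.** Starting from $A=\mathcal A$, run ROUND$(A,2^{-s},L)$ for $s=1,2,\dots$ with $L=\lceil\log(3KT^2)\rceil$. Once a single arm remains, play it until time $T$.

Round $s$ takes at least $4^s$ pulls. So at most $C\log T$ rounds begin, and each has $k+1\le C\log T$. The probability that some round is inaccurate is at most $1/T$, and this event contributes at most $1$ to the regret.

Otherwise $a^*$ is never removed, and each pull in the round with tolerance $\varepsilon$ has regret at most $2\varepsilon$. We have $\rho^{k+1}\le\varepsilon\le b\rho^k$. By Lemma 3, the length of the round is at most

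$$C\log^2T\,\Big(|A|\varepsilon^{-2}+d\,(K/d)^{1/(k+1)}\Big).$$

For the first term, use $\varepsilon\min(T,|A|\varepsilon^{-2})\le\sqrt{KT}$ and $|A|/\varepsilon\le4\sum_{a\ne a^*}\Delta_a^{-1}$. For the second, the inequality of arithmetic and geometric means gives

$$\varepsilon\,d\,(K/d)^{1/(k+1)}\le Cd\exp\Big(-(k+1)\log\frac1\rho-\frac{\log(d/K)}{k+1}\Big)\le C\mathcal E_\rho .$$

Summing over the rounds proves the upper bound.

**Lower bound.** Let $\rho=\rho_\kappa$. Bernoulli rewards independent of the context force regret $c\sqrt{KT}$ when $T\ge K$ (Auer et al. 2002). This suffices when $d/K$ is bounded, since then $\mathcal E_\rho\le d\le C\sqrt{KT}$.

For large $d/K$, use the construction of Section D with

$$j=K,\qquad k+1=\Big\lceil\sqrt{\log(d/K)/\log(1/\rho)}\Big\rceil,\qquad \Delta_a=\Delta=b_0\rho^k .$$

By $(*)$, $\mathbb P(\Omega^c)\le1/10$. Put $T_0=\lfloor c_3K^{1/(k+1)}p^{k/(k+1)}\rfloor$, where $192\kappa^2c_3=1/10$. For large $d/K$ we have $1\le T_0\le T$. Let $\tau_a$ count the pulls of $a$ up to time $T_0$.

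If $\mathbb E_1[(T_0-\tau_1)\mathbf 1_\Omega]\ge T_0/20$, some problem $\nu_1$ in the class has regret at least $c\Delta T_0$.

Otherwise, some $a\ge2$ has $\mathbb E_1[\tau_a\mathbf 1_\Omega]\le T_0/(10K)$. The event $E=\{\tau_a\le T_0/K\}$ then has $\mathbb P_1(E)\ge0.8$. Lemma 5 bounds the divergence by $(192\kappa^2c_3)^{k+1}\le1/100$, so Pinsker's inequality gives $\mathbb P_a(E\cap\Omega)\ge0.6$. On this event, at least $T_0/2$ pulls have gap at least $\Delta$. So some problem $\nu_a$ in the class has regret at least $c\Delta T_0$.

In both cases the regret is at least

$$c\Delta T_0\ge\frac ck\,d\,\rho^k(K/d)^{1/(k+1)}\ge\frac ck\,\mathcal E_\rho .$$

Since $k\le C\sqrt{\log(d/K)}$, the lower bound follows. ∎

### G. Proof of Corollary 1

Take $\kappa\le2$, $r=\gamma$ and $\rho=2\rho_\kappa<1/2$. By (6), the constant $b$ of Theorem 2 is bounded independently of $\kappa$. Also $b_0=\sqrt\gamma/32\ge\sqrt{\rho_\kappa}/32$.

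Put $\Delta=b_0\rho_\kappa^k$, so that $k_{\rho_\kappa,b_0}(\Delta)=k$. For $\kappa$ close enough to $1$,

$$\Delta/2\ge\rho_\kappa^{k+1/2}/64>b\,(2\rho_\kappa)^{k+1}.$$

Hence $k_{\rho,b}\le k$ at every gap in $[\Delta/2,2\Delta]$. With $\kappa$ now fixed in terms of $k$, the numbers $\Delta$ and $\ell$ are of constant order. Moreover $\bar L\le C\log(1/\delta)$ when $\delta\le1/(Kd)$. Theorems 2 and 3 therefore both give $N(K\log(1/\delta),k)$ up to constants. ∎
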